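# Limits of tie-breaking for the Nearest Neighbor heuristic

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The nearest neighbor heuristic ($NN$) for the traveling salesman problem leaves two things unspecified: the starting vertex and the way ties are broken. We determine how much can be gained by making these choices optimally, with unlimited computing time. For integer costs in $\{a,\dots,b\}$ and all $1\le a<b$, we find the exact asymptotic ratio of the best $NN$ tour, for both maximization and minimization. For instance, the minimization ratio is $(4a+2)/(2a+2b-1)$ when $b\ge a+3$. We then construct, for all large $n$, an unweighted graph with $n$ vertices and maximum degree 6 in whose shortest-path metric *every* $NN$ tour is at least $\frac12\log_2 n-O(\log\log n)$ times as long as an optimal tour. The constant $\frac12$ is best possible. This gives a negative answer to Pritchard's question on random tie-breaking.

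*Keywords*: Approximation algorithms; Performance ratio; Traveling salesman problem; Nearest neighbor; Tie-breaking.

An instance of the traveling salesman problem is a complete graph $K_n$, $n\ge3$, with symmetric edge costs $d$. In $Min\ TSP$ one looks for a Hamiltonian cycle of least cost, and in $Max\ TSP$ for one of greatest cost. Throughout, $1\le a<b$ are integers, and $TSP[a;b]$ is the restriction to costs in $\{a,a+1,\dots,b\}$. An instance is *graphic* if $d$ is the distance in a connected unweighted graph on the same vertices. The performance ratio of a tour of value $A$ is $\min\{A/OPT,\ OPT/A\}$. Logarithms are in base 2.

Fisher et al. [1] proved that $NN$ has ratio $1/2$ for $Max\ TSP$. Monnot [6] showed that, with $t=b/a$, the ratio is $(t+1)/2t$ for $Max\ TSP[a;b]$ and $2/(t+1)$ for $Min\ TSP[a;b]$. His tight instances depend on resolving ties by smallest index. With real costs this would not matter, since a perturbation removes the ties. Integer costs between $a$ and $b$ cannot be perturbed, so one may ask how far a better rule could improve his two theorems. The freedom to choose the starting vertex was studied by Gutin et al. [3], under domination analysis.

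The same question arises for graphic instances. Rosenkrantz et al. [8] proved that every $NN$ tour of a metric instance has length at most $(\frac12\lceil\log n\rceil+\frac12)OPT$, and gave weighted examples with a factor of about $\frac13\log n$. Hurkens and Woeginger [5] and Hougardy and Wilde [4] gave graphic examples with a factor of about $\frac14\log n$, and Pritchard [7] reached $(\frac12-o(1))\log n$. These graphic results exhibit one bad way of resolving many ties. Pritchard [7, Section 4] asked whether random tie-breaking brings the factor down to a constant. To our knowledge, no unbounded lower bound was known for random ties, and hence none for optimal ties.

We settle both cases. Theorems 1.1 and 1.2 give the exact asymptotic ratio of the best $NN$ tour for all $a$ and $b$. It is always strictly better than Monnot's ratio: for costs in $\{1,\dots,t\}$ with $t\ge4$, the minimization ratio rises from $2/(t+1)$ to $6/(2t+1)$, and no further. The rule that attains these values consults an optimal tour, so they describe the limit of all tie-breaking rules and are not polynomial-time guarantees. Theorem 2.1 shows that on graphic instances even optimal choices do not improve the leading term of the bound in [8].

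## 1. The Nearest Neighbor algorithm with free ties

Below, *goal* is either $\max$ or $\min$.

$[NN_{goal}]$
**input**: an instance $I=(K_n,d)$;
**output**: a Hamiltonian cycle of $I$;

- Choose any vertex $x_1$;
- For $i=1,\dots,n-1$, choose any unvisited vertex $x_{i+1}$ with $d(x_i,x_{i+1})=goal\{d(x_i,y)\mid y \text{ unvisited}\}$;
- Return $(x_1,\dots,x_n,x_1)$.

An *$NN$ tour* is any possible output. Following [6], we relate the two goals by an affine change of costs. Put $k=b-a$, and define the *reduced cost* as $c=b-d$ for maximization and $c=d-a$ for minimization. In both cases $c$ takes values in $\{0,\dots,k\}$, and the algorithm moves to an unvisited vertex of least reduced cost.

**Theorem 1.1.** *Let*
$$r_{max}=\min\Big\{\frac{2a+2b+1}{4b-2},\ \frac{2a+b+1}{a+2b}\Big\}.$$
*For every instance of $Max\ TSP[a;b]$ and every starting vertex, some $NN$ tour has value at least $r_{max}OPT-1$. This ratio is tight: there are arbitrarily large instances on which every $NN$ tour, from every starting vertex, has ratio at most $r_{max}+o(1)$.*

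**Proof:** In this proof "cost" means reduced cost. Let $C^*$ be an optimal tour and $E$ its cost. If $E=0$, then $C^*$ is an $NN$ tour from any start, so assume $E>0$. Deleting the edges of positive cost cuts $C^*$ into $\sigma\le E$ paths, called *strings*. A string may be a single vertex. The two neighbors of a vertex on $C^*$ are its *mates*.

Let $\mu$ be the least cost from the current vertex to an unvisited vertex. We break ties as follows.

1. If an unvisited mate is at cost $\mu$, move to such a mate. If both mates are unvisited and at cost 0, take the direction in which the unvisited part of the string extends farther (either one in case of equality).
2. Otherwise, if $\mu=k$, all unvisited vertices are tied. Move to one that has a visited mate.
3. Otherwise, move to any unvisited vertex at cost $\mu$.

Let $X$ be the cost of the resulting tour. Say that each edge of $C^*$ is *owned* by the endpoint visited first. A vertex is a *source*, a *regular vertex* or a *sink* according as it owns two edges, one or none. There are as many sinks as sources. For a source $x$, let $e(x)$ be the larger of the costs of its two edges. Call $x$ *flat* if $e(x)=0$. Let $f$ be the number of flat sources and $g$ the number of other sources. The first key relation is

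$$(1.1)\qquad X\le E+\Delta+1,\qquad\text{where }\ \Delta=\sum_{x\text{ source}}\big(k-1-e(x)\big).$$

To prove it, let $u(x)=k$ for a sink, and let $u(x)$ be the least cost of an edge owned by $x$ otherwise. The step leaving $x$ costs at most $u(x)$. This includes the closing edge, because the last vertex is a sink.

Rules 1 and 2 never lead to a source. Hence the $f+g-1$ sources other than the starting vertex are entered by rule 3. Since costs are integers, a step from $x$ by rule 3 costs at most $u(x)-1$. Thus $X\le\sum_xu(x)-(f+g-1)$. As $\sum_x u(x)=E+k(f+g)-\sum_{x\text{ source}} e(x)$, relation (1.1) follows.

The second key relation limits the number of sources:

$$(1.2)\qquad 2f+2g\le n,\qquad 3f+g\le n,\qquad 3f+3g\le n+\sigma,\qquad 4f+2g\le n+\sigma.$$

The first inequality counts sources and sinks. For the others, consider a string with $L$ vertices. By rule 1 it is visited in *passes*, and before each pass its unvisited part is a subpath $P$. A pass that begins at an end of $P$ visits all of $P$. A pass that begins in the interior of $P$ begins at a flat source and visits the longer side. It leaves a nonempty subpath with at most $(|P|-1)/2$ vertices.

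So there are $r\ge0$ interior passes followed by one last pass, of $\ell\ge1$ vertices say, and $L+1\ge2^r(\ell+1)$. Only the first vertex of a pass can be a source, and only its last vertex can be a sink. The string therefore has exactly $r$ flat sources, $\gamma\in\{0,1\}$ other sources, and $\tau\le r+1$ sinks. There are three cases.

- If $\gamma=0$, then $L+1\ge2^{r+1}\ge\max\{3r+1,\,4r\}$.
- If $\gamma=1$ and $L=1$, then $r=\tau=0$.
- If $\gamma=1$ and $L\ge2$, the last pass begins at a source that has a mate in the string. So $\ell\ge2$, and $L+1\ge3\cdot2^r\ge\max\{3r+3,\,4r+2\}$.

In each case $3r+\gamma\le L$, $\ 2(r+\gamma)+\tau\le L+1$ and $4r+2\gamma\le L+1$. Summing over the strings gives (1.2).

So far the goal has played no role. For maximization, put
$$\lambda=1-r_{max}=\max\Big\{\frac{2k-3}{4b-2},\ \frac{k-1}{a+2b}\Big\},\qquad s=k-1-2b\lambda.$$
Both fractions are at most $(k-1)/2b$, so $s\ge0$. The two lower bounds on $\lambda$ are equivalent to $2s\le1-2\lambda$ and $s\le a\lambda$.

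Give each vertex a balance equal to $\lambda$ times the total $d$-value of the edges it owns, minus its term in $\Delta$ if it is a source. A sink has balance 0, and a flat source has balance $-s$. Each of the $n-2f-2g$ regular vertices has balance at least $a\lambda\ge s$. A source with $e(x)=e\ge1$ has balance at least
$$2\lambda(b-e)-(k-1-e)=-s+e(1-2\lambda)\ge s.$$
Adding the balances and using (1.2), we get $\lambda\,OPT-\Delta\ge s(n-3f-g)\ge0$. By (1.1), the value of the tour is
$$bn-X\ge OPT-\Delta-1\ge r_{max}OPT-1.$$

We turn to tightness. If $k=1$, then $r_{max}=1$ and there is nothing to prove. For $k\ge2$, let $J_m$ consist of $m$ *cherries*, each made of a center and two leaves. The cost is 0 between a center and its own leaves, $k$ between any two leaves, and $k-1$ for all other pairs. Visiting the cherries one by one shows that $E\le km$.

In any $NN$ tour, a leaf whose center is unvisited is followed by that center. Hence a center is never the last vertex of its cherry, and it is followed by one of its own leaves. So a new cherry is always entered from a leaf, and therefore at its center, at cost $k-1$. Its second leaf is also entered from a leaf, at cost $k$. Every $NN$ tour thus costs at least $(m-1)(2k-1)$, and its ratio is at most
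$$\frac{3bm-(m-1)(2k-1)}{3bm-km}\longrightarrow\frac{2a+b+1}{a+2b}.$$
For $k=2$ this limit is $r_{max}$.

For $k\ge3$ we also use $J'_m$, obtained by adding to $J_m$ a set $A$ of $m$ vertices. The cost is 0 inside $A$, 1 between $A$ and the leaves, and $k-1$ between $A$ and the centers. Alternating cherries with vertices of $A$ shows that $E\le2m$.

Since $1<k-1$, every $NN$ tour reaches $A$ before touching a second cherry, and it then visits all of $A$ consecutively. Set aside the cherry containing the start, if any, and the cherry entered from $A$. The previous argument applies to all the others. So

$$(1.3)\qquad\text{every $NN$ tour of $J'_m$ costs at least }(m-2)(2k-1).$$

Its ratio is at most
$$\frac{4bm-(m-2)(2k-1)}{4bm-2m}\longrightarrow\frac{2a+2b+1}{4b-2}.$$
The smaller of the two limits is $r_{max}$. $\square$

Relations (1.1)–(1.3) involve only reduced costs, so they also hold for minimization.

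**Theorem 1.2.** *Let*
$$r_{min}=\begin{cases}1&\text{if }b=a+1,\\ (3a+1)/(3a+2)&\text{if }b=a+2,\\ (4a+2)/(2a+2b-1)&\text{if }b\ge a+3.\end{cases}$$
*For every instance of $Min\ TSP[a;b]$ and every starting vertex, some $NN$ tour has value at most $OPT/r_{min}+1$. This ratio is tight: there are arbitrarily large instances on which every $NN$ tour, from every starting vertex, has ratio at most $r_{min}+o(1)$.*

**Proof:** We keep the rule and the notation of the previous proof, and again assume $E>0$. By (1.1) the tour has value at most $OPT+\Delta+1$. Moreover,
$$\Delta\le(k-1)f+(k-2)g,\qquad OPT=an+E\ge(a-1)n+(n+\sigma).$$

If $k\le2$, then $\Delta\le(k-1)f$. By (1.2), $(3a+1)f=(a-1)3f+4f\le OPT$, which gives the first two cases.

If $k\ge3$, then (1.2) gives
$$\begin{aligned}4\Delta&\le2(3f+g)+(2k-5)(2f+2g)\le(2k-3)\,n,\\ 6\Delta&\le3(4f+2g)+(2k-6)(3f+3g)\le(2k-3)(n+\sigma).\end{aligned}$$
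Adding $a-1$ times the first line to the second yields $(4a+2)\Delta\le(2k-3)OPT$, which gives the third case.

Tightness is trivial for $k=1$. For $k\ge3$, relation (1.3) shows that every $NN$ tour of $J'_m$ has ratio at most
$$\frac{4am+2m}{4am+(m-2)(2k-1)}\longrightarrow\frac{4a+2}{2a+2b-1}.$$

For $k=2$, add to $J_m$ a set $Y$ of $m$ vertices and a set $Z$ of $2m$ vertices. Pair each leaf with its own *partner* in $Z$. The cost is 0 between $Y$ and $Z$. It is 1 from a vertex of $Z$ to its partner and to every center, and 2 for all other new pairs. Visiting each cherry between the partners of its leaves, and linking these groups through $Y$, shows that $E\le2m$.

Consider any $NN$ tour. A center is still followed by one of its own leaves. From its first visit to $Y\cup Z$, the tour alternates between the two sets until it reaches a vertex $z_0\in Z$ with $Y$ exhausted. At least $m-1$ vertices of $Z$ remain, and we call them *late*. A late vertex is entered from a leaf or from $Z$. This costs 1 if it is entered from its partner, and 2 otherwise.

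At least $m-2$ cherries contain neither the start nor the successor of $z_0$. Each of them is first entered at its center. Indeed, while that center is unvisited, every step from a leaf or from $Z$ costs at most 1. A leaf of the cherry could then be entered only from its partner, which would be late. That partner could itself have been entered only from the same leaf, a contradiction.

In each of these cherries, entering the center costs 1. The second leaf is entered either at cost 2, or at cost 1 from its partner. In the latter case the partner is late and was entered at cost 2. Counting 1 for each late vertex and 3 more for each of these cherries, the tour costs at least $(m-1)+3(m-2)$. Its ratio is at most
$$\frac{6am+2m}{6am+4m-7}\longrightarrow\frac{3a+1}{3a+2}.\qquad\square$$

## 2. The Nearest Neighbor algorithm on graphic instances

From now on the goal is minimization. In a Hamiltonian graph, an optimal tour is itself an $NN$ tour. In a graph of diameter 2, Theorem 1.2 gives an $NN$ tour within one unit of the optimum. In general, however, all $NN$ tours can be bad at once.

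**Theorem 2.1.** *For every sufficiently large $n$, there is a connected graph with $n$ vertices and maximum degree 6 on which every $NN$ tour, even without its closing edge, has length at least*
$$\Big(\tfrac12\log n-3\log\log n-O(1)\Big)\,OPT.$$

By the upper bound of [8] quoted above, the constant $\frac12$ cannot be increased.

**Proof:** We first build a small gadget in which the algorithm must leave a vertex behind. We then describe a weighted system in which the greedy order is long and has no ties. Finally, we place the gadgets so that the vertices left behind reproduce this system. We call the sequence of vertices chosen by the algorithm the *walk*.

*Traps.* A *trap rooted at* $v$ consists of 22 new vertices. Four of them, the *hubs*, are adjacent to $v$. Each pair of hubs is joined by a path with three internal vertices, and these three vertices form a *link*. The root is not part of the trap. All trap vertices are within distance 3 of $v$, hence within distance 6 of each other.

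(2.1) *Suppose that the walk arrives at $v$ while the trap is untouched and $v$ has an unvisited neighbor outside the trap. Then the next vertex visited outside the trap is a neighbor of $v$, and at that time the trap still has an unvisited vertex.*

This is clear if the walk does not enter the trap. Otherwise it moves to a hub and then into a link. A link, once entered, is followed to its last vertex $y$, which is adjacent to a hub $x$. There are three cases.

- If $x$ is unvisited, the walk moves to $x$ and then into an unused link at $x$.
- If $x$ is visited and has an unused link, the nearest unvisited vertices are the neighbors of $x$ in its unused links, at distance 2. The walk again continues with a link at $x$.
- If $x$ is visited and its three links are used, then all four hubs are visited. The only unvisited vertices within distance 3 of $y$ are neighbors of $v$ outside the trap, and the walk moves to one of them.

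The links used thus form a trail in $K_4$. Since $K_4$ has four vertices of odd degree, it has no Euler trail. So some link is unused, which proves (2.1).

*Markers.* A *marker* is a point $y$ at an integer position on a circle, with an integer *height* $h(y)\ge0$. Its *price* from a point $x$ is $\pi(x,y)=|x-y|+h(y)$, where $|x-y|$ is the distance along the circle. We group markers into blocks that are entered at one end and left from the middle. This recursion follows Hurkens and Woeginger [5] (see also [4]). Gaps that grow with the level appear in Fritsch's construction for weighted trees [2].

Let $m$ be a large integer, and put
$$\ell_0=2m^2+1,\qquad g_j=m+j+1,\qquad \ell_j=2\ell_{j-1}+g_j\quad(j\ge1).$$
A block of level $j$ is an interval of length $2\ell_j$, defined as follows.

- A block of level 0 is a translate of $[0,2\ell_0]$. It has markers of height 0 at the even positions, and markers of height 2 at the odd positions $\ell_0+2mi$, $0\le i\le m$. The last of these is $2\ell_0-1$.
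- A block of level $j\ge1$ consists of two blocks of level $j-1$ separated by a gap of length $2g_j$. The middle of the gap carries a marker of height $g_j+1$.

On a circle of length $M=2m(\ell_m+g_{m+1})+1$, place $m$ blocks of level $m$ from left to right. The first begins at position 1, and successive blocks are separated by empty gaps of length $2g_{m+1}$. The remaining gap contains 0 and has length $2g_{m+1}+1$.

Since $2^m\ell_0\le\ell_m\le2^m(\ell_0+m+3)$, we have
$$(2.2)\qquad M=m2^{m+1}\ell_0\big(1+O(1/m)\big)=\Theta(m^32^m),\qquad \sum_yh(y)=O(m^22^m)=O(M/m).$$
Each height is at most $M/m$.

(2.3) *Start at position 0 and move repeatedly to an unvisited marker of least price. Then no tie ever occurs, every price paid is at most $M/m$, and the prices paid between markers sum to at least $(m/2-O(1))M$.*

Suppose that a point lies in a block of level $j$, at distance at least $\delta$ from both ends. From this point, every marker outside the block has price at least $\delta+2g_{j+1}$. Indeed, the block is flanked by gaps of length at least $2g_{j+1}$, and the height of a marker in the middle of a gap exceeds half the length of that gap.

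We show by induction on $j$ that an untouched block entered at its left end is visited consecutively and without ties, that the visit ends at its middle, and that its total price is at least $j2^j\ell_0$.

At level 0, the even positions are visited from left to right, each at price 2, since any other unvisited marker has price at least 3. The markers of height 2 are then visited from right to left, at prices at most $2m+2<2g_1$.

At level $j\ge1$, the left sub-block is visited first. From its middle:

- the left end of the right sub-block has price $\ell_{j-1}+2g_j$, and the other markers of that sub-block are more expensive;
- the central marker has price $\ell_{j-1}+2g_j+1$;
- markers outside the block have price at least $\ell_{j-1}+2g_{j+1}=\ell_{j-1}+2g_j+2$.

So the right sub-block is visited next. From its middle the last two estimates hold again, so the central marker follows. The total price is at least $2(j-1)2^{j-1}\ell_0+2\ell_{j-1}\ge j2^j\ell_0$, which completes the induction.

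From position 0, the unique cheapest marker is at position 1. From the middle of the $i$-th block of level $m$, with $i<m$, the unique cheapest unvisited marker is the left end of the next block, because the gap containing 0 is longer than the others. All prices paid are at most $\ell_m+2g_{m+1}\le M/m$. Their sum is at least $m^22^m\ell_0$, and (2.3) follows from (2.2).

*The graph.* Put $N=m^2M$, and build a graph $H$ from a cycle on $\mathbb Z_N$, called the *ring*. The nonzero multiples of $m$ are *stations*.

- For each marker $y$, attach to the station $m^2y$ a *loop*, that is, a cycle of length $2(3m+m^2h(y))$ sharing only this station with the ring. Root a *deep* trap at the opposite vertex of the loop.
- Root a *shallow* trap at every other station.
- Attach to vertex 0 a path with $3mM$ edges, the *stalk*. Its other end is the *foot*.

By (2.2), the loops, traps and stalk have $O(mM)=O(N/m)$ edges in all. So some closed walk of length $N(1+O(1/m))$ covers $H$, and the number of vertices of $H$ is $\nu=\Theta(N)=\Theta(m^52^m)$.

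Given $n$, take the largest $m$ with $m\nu\le n$. Then
$$(2.4)\qquad m\ge\log n-6\log\log n-O(1).$$
Take $q=\lfloor n/\nu\rfloor\ge m$ copies of $H$, join their feet in a path, and extend this path by $n-q\nu$ new vertices. The resulting graph has $n$ vertices and maximum degree 6. By the triangle inequality,
$$(2.5)\qquad OPT\le qN\big(1+O(1/m)\big)+2(q+\nu)=qN\big(1+O(1/m)\big).$$

Fix any $NN$ tour, and a copy of $H$ that does not contain its starting vertex. The vertices of the stalk are cut vertices. Hence the first vertex visited in this copy is the foot, and the second is its neighbor on the stalk. From there the walk must follow the stalk to vertex 0.

From the ring, the loops and the traps, every vertex outside the copy is at distance more than $3mM$. All steps described below are shorter than this, so outside vertices never compete. We show that the walk makes three sweeps.

*First sweep.* The walk leaves 0 in one of the two directions and goes around the ring. At a shallow trap, (2.1) makes it continue to the next ring vertex, leaving part of the trap unvisited.

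At a loop, the walk either continues along the ring or enters the loop. If it enters, it goes all the way around, and by (2.1) it leaves part of the deep trap unvisited. It then stands next to the station. The next ring vertex is the only unvisited vertex within distance 2, so the walk resumes its way along the ring.

The sweep ends at a ring neighbor of 0.

*Second sweep.* Call a station *live* if it carries an untouched loop, or a shallow trap with an unvisited vertex. After the first sweep, every station that is not a multiple of $m^2$ is live. The nearest unvisited vertex attached to a live station is at distance between 1 and 3 from it. The deep traps are at distance more than $3m$ from the ring.

The walk therefore moves to the trap at $m$ or at $-m$. For this sweep only, orient the ring so that it is the trap at $m$. We claim that the walk treats the live stations in increasing order.

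A shallow trap, once entered, is now emptied, because its vertices are within distance $6<m$ of each other. An untouched loop is entered next to its station and traversed as in the first sweep, leaving part of its deep trap. In both cases the walk ends within distance 3 of the station $w$, and at distance at least $3m$ from every deep trap.

Suppose that live stations remain, and let $w'$ be the next one. Then $w'-w=m$ if $w=m$, and $w'-w\le2m$ otherwise. A route through 0 from $w$ to a live station has length at least $w+m$. Hence every other live station is at least $m$ farther from $w$ than $w'$ is. Moreover, an unvisited vertex attached to $w'$ lies within distance $2m+6<3m$ of the walk. So $w'$ is treated next, which proves the claim.

This sweep ends in the trap at the last station, within distance $m+3$ of vertex 0. Whatever choices were made, the unvisited vertices of the copy now consist of a nonempty subset of each deep trap, and nothing else.

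*Third sweep.* The distance from the current vertex to any vertex in the deep trap of a marker $y$ differs from $3m+m^2\pi(0,y)$ by at most $m+6$. The distance from a vertex in the deep trap of $x$ to a vertex in the deep trap of $y\ne x$ is
$$6m+m^2h(x)+m^2\pi(x,y)+\varepsilon,\qquad 2\le\varepsilon\le6.$$
A deep trap, once entered, is emptied. Prices are integers and $m^2>2(m+6)$, so the walk takes the deep traps in exactly the order given by (2.3). Each step has length at most $6m+2mM+6<3mM$, as required. By (2.3), the total length of this sweep is at least $(m/2-O(1))N$.

This holds in at least $q-1$ copies. Using (2.5) and $q\ge m$, the length of the walk divided by $OPT$ is at least
$$\frac{(q-1)\big(m/2-O(1)\big)N}{qN\big(1+O(1/m)\big)}=\frac m2-O(1).$$
The theorem now follows from (2.4). $\square$

Theorem 2.1 does not count the closing edge, so it also holds for Hamiltonian paths, which is the setting of [7]. Since it covers every execution, it applies with probability 1 to any randomized tie-breaking rule, and to the best of any number of runs. A trap together with its root is a subdivision of $K_5$, and we do not know whether every connected planar graph has an $NN$ tour of length $O(n)$.

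## References

1. M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, *An analysis of approximations for finding a maximum weight Hamiltonian circuit*, Oper. Res. **27** (1979), no. 4, 799–809.
2. R. Fritsch, *Online graph exploration on trees, unicyclic graphs and cactus graphs*, arXiv:2004.06690 (2020).
3. G. Gutin, A. Yeo, and A. Zverovich, *Traveling salesman should not be greedy: domination analysis of greedy-type heuristics for the TSP*, Discrete Appl. Math. **117** (2002), 81–86.
4. S. Hougardy and M. Wilde, *On the nearest neighbor rule for the metric traveling salesman problem*, Discrete Appl. Math. **195** (2015), 101–103.
5. C. A. J. Hurkens and G. J. Woeginger, *On the nearest neighbor rule for the traveling salesman problem*, Oper. Res. Lett. **32** (2004), no. 1, 1–4.
6. J. Monnot, *Approximation results toward nearest neighbor heuristic*, Yugosl. J. Oper. Res. **12** (2002), no. 1, 11–16.
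7. D. Pritchard, *Nearest neighbor network traversal*, arXiv:cs/0702114 (2007).
8. D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis, *An analysis of several heuristics for the traveling salesman problem*, SIAM J. Comput. **6** (1977), 563–581.
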